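\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Constrained investment in the Cram\'er-Lundberg model]{Optimal Constrained Investment in the Cram\'er-Lundberg Model: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An insurer with a Cram\'er-Lundberg surplus invests in a bank account with interest rate $r>0$ and in a Black-Scholes stock with return rate $\mu$. The fraction of the surplus held in the stock must stay in $[-b,a]$, where $a,b>0$. The claims have a finite mean and a continuous density with support $(0,\infty)$. For $\mu\neq r$, Belkina, Hipp, Luo and Taksar showed that the maximal survival probability is a classical solution of the Hamilton-Jacobi-Bellman (HJB) equation, and they described the optimal feedback. We give a short, self-contained proof. We add a term $\varepsilon V''$ to the equation and compare $V''/V'$ with constants. One comparison lemma gives both the convergence as $\varepsilon\to0$ and, if the density has a limit at zero, the value of $V''(0+)$. An example shows that the condition $\mu\neq r$ cannot be dropped from the existence theorem.
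\end{abstract}
\maketitle

\section{Introduction}
The choice of an investment policy that makes ruin as unlikely as possible is one of the basic control problems of risk theory. Browne \cite{B} solved it for a surplus modeled by a diffusion. Hipp and Plum \cite{HP} treated the compound Poisson surplus with unrestricted investment, and Schmidli \cite{S} added reinsurance as a second control. Azcue and Muler \cite{AM} excluded borrowing and shortselling. Belkina, Hipp, Luo and Taksar \cite{BHLT} allowed both, up to fixed multiples of the surplus. Among later works, Edalati Nozadi \cite{E} combines investment constraints with reinsurance, Belkina and Luo \cite{BL} perturb the surplus by a Brownian motion, and Promyslov \cite{P} proves smoothness for a fixed investment proportion, where the equation is linear.

This paper gives a new proof of the main result of \cite{BHLT}, under the assumptions made there, which are recalled in Section 2. When the stock return rate $\mu$ differs from the interest rate $r$, the HJB equation has an increasing, twice continuously differentiable solution $V$ on $(0,\infty)$ with explicit initial values, and the maximal survival probability is $V/V(\infty)$. These are Theorems 3.1 and 4.1, both in \cite{BHLT} and below. The formulas for the optimal feedback, Theorems 3.2--3.5 of \cite{BHLT}, follow in a few lines. The condition $\mu\neq r$ is implicit in \cite{BHLT}, where the construction divides by $\mu-r$.

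The difficulty is that the coefficient of $V''$ vanishes both at zero surplus and at zero investment. The proof in \cite{BHLT}, the only one known to us, handles the two degeneracies separately. Near zero surplus it takes the solution of a singular linear equation from \cite{AM}. It continues this solution through a sequence of problems in which small positions are forbidden. It then shows that the points where these restrictions become active do not accumulate, using a uniqueness lemma and the existence theory of \cite{S} for the unconstrained equation. The verification step relies on an ergodicity lemma, for which \cite{BHLT} refers to \cite{AM} and \cite{S}.

Our proof needs none of these results. Adding $\varepsilon V''$ removes both degeneracies at once, and Picard iteration solves the new equation on the whole half-line. After division by $V'$, the equation says that a certain first order quantity $q$ is a strictly increasing function of $p=V''/V'$. Hence $p$ can be compared with any constant by differentiating $q$ once. We use this comparison three times: to bound $p$ from above, to bound it from below, and to find $p(0+)$. For the verification we only need the fact that one large claim drives the surplus out of a bounded interval.

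Several ingredients are borrowed. The operator and the positivity argument in Lemma~\ref{picard} follow \cite{BHLT} and, most closely, \cite[Lemmas 3.1 and 3.2]{BL}, where the extra diffusion is a part of the model. Vanishing viscosity and approximation by piecewise constant controls are classical devices (see \cite{K}). Verification by It\^o's formula is the method of \cite{HP}, \cite{S} and \cite{BHLT}, and the use of discounted claims in Lemma~\ref{paths} is as in Harrison \cite{H}. The simplification comes from Lemmas~\ref{compare} and~\ref{bounds}.

Section 2 sets up the model. Section 3 constructs the solution and identifies the maximizer. Section 4 contains the verification theorem. Section 5 gives the example with $\mu=r$, and Section 6 interprets the main estimate.

\section{The Control Problem}
Premiums are collected at rate $c$. Claims $Y_1,Y_2,\dots$ are i.i.d.\ with distribution function $F$, and they occur at the jump times $t_1<t_2<\cdots$ of a Poisson process with intensity $\lambda$. The stock has return rate $\mu$ and volatility $\sigma$, and is driven by a Brownian motion $B$. The claim sizes, the claim times and $B$ are independent. Write
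$$\nu=\mu-r,\qquad \bar F=1-F,\qquad \mathcal U=[-b,a].$$
As in \cite{BHLT}, we assume throughout that (i) the constants $a,b,c,r,\mu,\sigma,\lambda$ are positive; (ii) $F$ has a finite mean and a density $f$ which is continuous on $(0,\infty)$ and has support $(0,\infty)$. In particular $\bar F(x)>0$ for all $x$. We do not require $f$ to be bounded near $0$.

A policy $\pi=\{\theta_t\}_{t\ge0}$ specifies the fraction of the surplus held in the stock. It is \emph{admissible} if it takes values in $\mathcal U$ and is predictable for the usual augmentation $\{\mathcal F_t\}$ of the filtration generated by $B$ and the claims. The surplus with initial value $x\ge0$ satisfies
$$X_t=x+\int_0^t[c+(r+\nu\theta_s)X_s]\,ds+\sigma\int_0^t\theta_sX_s\,dB_s-\sum_{t_i\le t}Y_i .$$
This equation is linear, and its solution is
\begin{equation}\label{X}
X_t=G_t\Big(x+\int_0^t\frac{c\,ds}{G_s}-\sum_{t_i\le t}\frac{Y_i}{G_{t_i}}\Big),
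\end{equation}
where $G_t=\exp\{\int_0^t(r+\nu\theta_s-\frac12\sigma^2\theta_s^2)\,ds+\sigma\int_0^t\theta_s\,dB_s\}$. The ruin time, the survival probability and the maximal survival probability are
$$\tau=\inf\{t\ge0:X_t<0\},\qquad \delta^\pi(x)=P(\tau=\infty),\qquad \delta(x)=\sup_{\pi\ \mathrm{admissible}}\delta^\pi(x).$$

Let $\mathcal C=C^1[0,\infty)\cap C^2(0,\infty)$. The HJB equation for $W\in\mathcal C$ is
\begin{equation}\label{HJB}
\max_{\theta\in\mathcal U}\mathcal L^{(\theta)}W(x)=0,\qquad x\ge0,
\end{equation}
where
\begin{align*}
\mathcal L^{(\theta)}W(x)&=\tfrac12\sigma^2\theta^2x^2W''(x)+(c+rx+\nu\theta x)W'(x)-M(W)(x),\\
M(W)(x)&=\lambda\Big[W(x)-\int_0^xW(x-y)\,dF(y)\Big].
\end{align*}
At $x=0$ the second order term is omitted, so that \eqref{HJB} reads $cW'(0)=\lambda W(0)$. Integration by parts gives
\begin{align}
M(W)(x)&=\lambda\Big[W(0)\bar F(x)+\int_0^x\bar F(x-y)W'(y)\,dy\Big],\label{M}\\
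M(W)'(x)&=\lambda\Big[W'(x)-W(0)f(x)-\int_0^xW'(x-y)f(y)\,dy\Big],\qquad x>0.\label{Mprime}
\end{align}

\section{Existence of a Classical Solution to the HJB Equation}
In this section $\mu\neq r$. Put $\gamma=a$ if $\mu>r$, put $\gamma=-b$ if $\mu<r$, and let $\rho=r+\gamma\nu>0$. The control enters the argument only through the function
\begin{equation}\label{H}
H(z)=\max_{\theta\in\mathcal U}\big\{\tfrac12\sigma^2\theta^2z+\nu\theta\big\},\qquad z\in\mathbb R.
\end{equation}

\begin{lemma}\label{ham}
The function $H$ is positive, Lipschitz, piecewise $C^1$ and strictly increasing, and $H(0)=\gamma\nu$.
\end{lemma}
\begin{proof}
The substitution $\theta\to-\theta$ replaces $(\nu,a,b)$ by $(-\nu,b,a)$, so we may take $\nu>0$. For $z<0$ the expression in braces is a concave parabola with the positive vertex $-\nu/(\sigma^2z)$. For $z\ge0$ it is convex, and its value at $a$ minus its value at $-b$ is $(a+b)[\nu-\frac12\sigma^2(b-a)z]$. Put $z_0=-\nu/(\sigma^2a)$. Put $z_1=2\nu/(\sigma^2(b-a))$ if $a<b$, and $z_1=\infty$ otherwise. Then
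\begin{equation}\label{Hform}
H(z)=\begin{cases}
-\nu^2/(2\sigma^2z), & z<z_0,\quad\text{attained at }\theta=-\nu/(\sigma^2z);\\
\frac12\sigma^2a^2z+\nu a, & z_0\le z\le z_1,\quad\text{attained at }\theta=a;\\
\frac12\sigma^2b^2z-\nu b, & z>z_1,\quad\text{attained at }\theta=-b.
\end{cases}
\end{equation}
All the assertions can be read off from this formula.
\end{proof}

For $\varepsilon\ge0$ consider the problem
\begin{equation}\label{HJBe}
\varepsilon V''(x)+\max_{\theta\in\mathcal U}\mathcal L^{(\theta)}V(x)=0\quad(x>0),\qquad V(0)=1,\quad V'(0)=\lambda/c .
\end{equation}

\begin{lemma}\label{picard}
For $\varepsilon>0$, problem \eqref{HJBe} has a solution $V_\varepsilon\in C^2[0,\infty)$ with $V_\varepsilon'>0$.
\end{lemma}
\begin{proof}
For a continuous function $v$ write $V(x)=1+\int_0^xv(y)\,dy$. Then \eqref{HJBe} is equivalent to $v'=Tv$, $v(0)=\lambda/c$, where
$$Tv(x)=\min_{\theta\in\mathcal U}\frac{M(V)(x)-(c+rx+\nu\theta x)v(x)}{\varepsilon+\frac12\sigma^2\theta^2x^2}.$$
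Fix $K>0$. The denominator is at least $\varepsilon$, so by \eqref{M} the operator $T$ maps $C[0,K]$ into itself, and $|Tv(x)-Tw(x)|\le C\max_{[0,x]}|v-w|$ for some $C=C(\varepsilon,K)$. The $n$th iterate of the map $v\mapsto\lambda/c+\int_0^{\,\cdot}Tv$ therefore has Lipschitz constant at most $(CK)^n/n!$. So this map has a unique fixed point in $C[0,K]$ for every $K$, and we obtain a solution $v\in C^1[0,\infty)$.

If $v$ had a first zero $x_0$, then $v'(x_0)\le0$. But \eqref{M} would give $M(V)(x_0)>0$, and hence $v'(x_0)=Tv(x_0)>0$. Thus $v>0$.
\end{proof}

Now let $\varepsilon\ge0$, and let $V\in\mathcal C$ have $V(0)=1$, $V'(0)=\lambda/c$ and $V'>0$. Write
$$v=V',\qquad M=M(V),\qquad p=v'/v,\qquad q=M/v .$$
By \eqref{M} and \eqref{Mprime} we have $M\ge\lambda\bar F>0$ and $M'\le\lambda v$. After division by $v$, the equation in \eqref{HJBe} becomes
\begin{equation}\label{key}
q(x)=\Phi_\varepsilon(x,p(x)),\qquad\text{where}\quad\Phi_\varepsilon(x,k)=c+rx+xH(kx)+\varepsilon k .
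\end{equation}
Suppose that \eqref{key} holds for $x>0$. For a real constant $k$ define
$$D_k(x)=q(x)-\Phi_\varepsilon(x,k).$$
This function is continuous on $[0,\infty)$ and piecewise $C^1$ on $(0,\infty)$, and $D_k(0)=-\varepsilon k$. Since $H$ is strictly increasing, \emph{$D_k(x)$ has the sign of $p(x)-k$ for $x>0$.} From $q'=M'/v-qp$ we get
\begin{equation}\label{D}
D_k'=R_k-q\,(p-k),\qquad\text{where}\quad R_k=\frac{M'}{v}-kq-\partial_x\Phi_\varepsilon(\cdot,k).
\end{equation}
Here and below we ignore the finitely many points at which the last derivative does not exist. As $\partial_x\Phi_\varepsilon(x,k)=r+H(kx)+kxH'(kx)$, Lemma~\ref{ham} shows that
\begin{equation}\label{slope}
\partial_x\Phi_\varepsilon(x,k)\ge\rho\ \text{ if }k\ge0,\qquad
\partial_x\Phi_\varepsilon(x,k)\le\rho\ \text{ if }k\le0,\qquad
\partial_x\Phi_\varepsilon(0+,k)=\rho .
\end{equation}

\begin{lemma}\label{compare}
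In this setting, let $0\le\xi<K$.
\begin{itemize}
\item[(i)] If $D_k(\xi)\le0$, and $R_k\le0$ at the points of $(\xi,K)$ where $p>k$, then $p\le k$ on $(\xi,K]$.
\item[(ii)] If $D_k(\xi)\ge0$, and $R_k\ge0$ at the points of $(\xi,K)$ where $p<k$, then $p\ge k$ on $(\xi,K]$.
\end{itemize}
\end{lemma}
\begin{proof}
In case (i), suppose that $D_k(x)>0$ for some $x\in(\xi,K]$, and let $y$ be the last zero of $D_k$ in $[\xi,x)$. On $(y,x)$ we have $p>k$, so $D_k'\le0$ there by \eqref{D}. This gives $D_k(x)\le0$, a contradiction. For (ii), reverse the inequalities.
\end{proof}

We write $v_\varepsilon,p_\varepsilon,q_\varepsilon$ for the functions associated with $V_\varepsilon$.

\begin{lemma}\label{bounds}
The functions $p_\varepsilon$, $0<\varepsilon\le1$, are uniformly bounded on every compact subset of $(0,\infty)$, and
\begin{equation}\label{vbound}
\frac{\lambda\bar F(x)}{\Phi_\varepsilon(x,\lambda/c)}\le v_\varepsilon(x)\le\frac\lambda c\,e^{\lambda x/c},\qquad x\ge0 .
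\end{equation}
\end{lemma}
\begin{proof}
First take $k=\lambda/c$, so that $D_k(0)<0$. Where $p_\varepsilon>k$ we have $q_\varepsilon\ge c$ by \eqref{key}, and hence $R_k\le\lambda-kc-\rho<0$. By Lemma~\ref{compare}(i), $p_\varepsilon\le\lambda/c$ on $(0,\infty)$. Integration gives the upper bound in \eqref{vbound}. The lower bound follows from $v_\varepsilon=M(V_\varepsilon)/q_\varepsilon$ and $q_\varepsilon\le\Phi_\varepsilon(\cdot,\lambda/c)$.

Next let $0<2s<K$. By \eqref{vbound}, \eqref{M} and \eqref{Mprime}, there is a constant $C>0$, independent of $\varepsilon\in(0,1]$, such that
$$|\log v_\varepsilon|\le C,\qquad q_\varepsilon\ge1/C,\qquad M(V_\varepsilon)'/v_\varepsilon\ge-C\qquad\text{on }[s,K].$$
The mean value theorem, applied to $\log v_\varepsilon$, gives a point $\xi\in(s,2s)$ with $p_\varepsilon(\xi)\ge-2C/s$. Let $n=\max\{2C/s,\,C(C+\rho)\}$. Then $D_{-n}(\xi)\ge0$, and $R_{-n}\ge-C+n/C-\rho\ge0$ on $[s,K]$. By Lemma~\ref{compare}(ii), $p_\varepsilon\ge-n$ on $[2s,K]$.
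\end{proof}

\begin{theorem}\label{exist}
Let $\mu\neq r$. The HJB equation \eqref{HJB} has a solution $V\in\mathcal C$ with $V'>0$, $V(0)=1$ and $V'(0)=\lambda/c$. If the limit $f(0+)\in[0,\infty]$ exists, then
\begin{equation}\label{second}
V''(0+)=\frac\lambda c\Big(\frac\lambda c-f(0+)-\frac{r+\gamma(\mu-r)}c\Big).
\end{equation}
In particular, $V\in C^2[0,\infty)$ when $f(0+)$ is finite.
\end{theorem}
\begin{proof}
By Lemma~\ref{bounds} and the Arzel\`a-Ascoli theorem, there is a sequence $\varepsilon\to0$ along which $v_\varepsilon$ converges, locally uniformly on $(0,\infty)$, to a function $v$. The limit satisfies \eqref{vbound} with $\varepsilon=0$. Hence $v>0$ and $v(0+)=\lambda/c$. Put $V(x)=1+\int_0^xv(y)\,dy$. By \eqref{M} and bounded convergence, $q_\varepsilon\to q=M(V)/v$ locally uniformly on $(0,\infty)$.

Let $J\subset(0,\infty)$ be a compact interval. Since the $p_\varepsilon$ are uniformly bounded on $J$, the functions
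$$H(xp_\varepsilon(x))=\frac{q_\varepsilon(x)-c-rx-\varepsilon p_\varepsilon(x)}{x}$$
converge uniformly on $J$. The arguments $xp_\varepsilon(x)$ stay in a fixed compact interval, and the restriction of $H$ to that interval has a uniformly continuous inverse. So $p_\varepsilon=(\log v_\varepsilon)'$ converges uniformly on $J$. It follows that $v\in C^1(0,\infty)$, that $p_\varepsilon\to p=v'/v$, and that \eqref{key} holds with $\varepsilon=0$. Thus $V$ solves \eqref{HJB}.

Finally, suppose that $f(0+)$ exists, and put $p_0=(\lambda-\rho)/c-f(0+)$. We apply Lemma~\ref{compare} to $V$ itself, with $\varepsilon=0$ and $\xi=0$. For every real $k$ we have $D_k(0)=0$, and by \eqref{Mprime} and \eqref{slope},
$$R_k(0+)=\lambda-cf(0+)-kc-\rho=c\,(p_0-k).$$
Therefore $p\le k$ near $0$ whenever $k>p_0$, and $p\ge k$ near $0$ whenever $k<p_0$. So $p(0+)=p_0$, which is \eqref{second}.
\end{proof}

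We now identify the maximizer. In the notation of \cite{BHLT}, let
$$\phi_V(x)=\frac{2[M(V)(x)-(c+rx)V'(x)]}{\nu xV'(x)},\qquad
\alpha_V(x)=-\frac{\nu V'(x)}{\sigma^2xV''(x)}\quad\text{if }V''(x)\neq0 .$$

\begin{theorem}\label{policy}
Let $\mu\ne r$ and $x>0$. The maximum of $\mathcal L^{(\theta)}V(x)$ over $\theta\in\mathcal U$ is attained at the following point $\alpha_V^*(x)$.
\begin{itemize}
\item[(i)] If $\mu>r$, put $\ell=2ab/(b-a)$ for $a<b$ and $\ell=\infty$ for $a\ge b$. Then $\phi_V(x)>0$ and
$$\alpha_V^*(x)=\begin{cases}
\alpha_V(x)=\phi_V(x)&\text{if }\phi_V(x)<a,\\
a&\text{if }a\le\phi_V(x)\le\ell,\\
-b&\text{if }\phi_V(x)>\ell.\end{cases}$$
\item[(ii)] If $\mu<r$, put $\ell=2ab/(a-b)$ for $a>b$ and $\ell=\infty$ for $a\le b$. Then $\phi_V(x)<0$ and
$$\alpha_V^*(x)=\begin{cases}
\alpha_V(x)=\phi_V(x)&\text{if }\phi_V(x)>-b,\\
-b&\text{if }-\ell\le\phi_V(x)\le-b,\\
a&\text{if }\phi_V(x)<-\ell.\end{cases}$$
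\end{itemize}
If $f(0+)$ exists and is finite, then $\alpha_V^*(x)=\gamma$ for all small $x>0$.
\end{theorem}
\begin{proof}
Let $z=xp(x)$. The maximizers of $\mathcal L^{(\theta)}V(x)$ are those in \eqref{H}, and \eqref{key} says that $\phi_V(x)=2H(z)/\nu$. For $\nu>0$, the function $2H/\nu$ is positive and strictly increasing. By \eqref{Hform} it equals $-\nu/(\sigma^2z)=\alpha_V(x)$ for $z<z_0$, and it maps $z_0$ to $a$ and $z_1$ to $\ell$. So the three cases of (i) are the three cases of \eqref{Hform}. The substitution $\theta\to-\theta$ gives (ii). If $f(0+)$ is finite, then $z\to0$ as $x\to0$, and for small $|z|$ the maximizer is $\gamma$.
\end{proof}

\section{The Verification Theorem}
The lemmas and the theorem of this section also hold for $\mu=r$. For an admissible policy $\pi$ and $K>x\ge0$, define
$$\tau_K=\inf\{t\ge0:X_t\notin[0,K)\},\qquad A_K=\{X_{\tau_K}=K\}.$$
Let $\delta^0$ be the survival probability under the policy $\theta\equiv0$.

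\begin{lemma}\label{paths}
The following statements hold.
\begin{itemize}
\item[(i)] $X_{t-}>0$ for all finite $t\in(0,\tau]$, and $X_\tau<0$ if $\tau<\infty$.
\item[(ii)] $E\tau_K\le1/(\lambda\bar F(K))$, and $P(A_K)$ decreases to $\delta^\pi(x)$ as $K\to\infty$.
\item[(iii)] $\delta^0(x)\to1$ as $x\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By \eqref{X}, the ratio $X/G$ increases strictly between claims. So a nonnegative surplus is positive immediately afterwards, and it has positive left limits up to and including the next claim time.

(ii) The time $\tau_K$ is at most the arrival time of the first claim larger than $K$, which is exponential with rate $\lambda\bar F(K)>0$. Since $X$ has no upward jumps, $A_K$ is the event that $K$ is reached before ruin. These events decrease in $K$. A surviving path lies in every $A_K$, because $\tau_K<\infty$. A ruined path is bounded on $[0,\tau]$, so it is not in $A_K$ for large $K$.

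(iii) Here $G_t=e^{rt}$, and by \eqref{X} there is no ruin if $\sum_ie^{-rt_i}Y_i\le x$. This sum has the finite mean $\lambda EY_1/r$.
\end{proof}

\begin{lemma}\label{dynkin}
If $g\in\mathcal C$ solves \eqref{HJB}, then for every admissible policy and $K>x\ge0$,
\begin{equation}\label{ito}
g(K)P(A_K)=g(x)+E\int_0^{\tau_K}\mathcal L^{(\theta_s)}g(X_s)\,ds .
\end{equation}
\end{lemma}
\begin{proof}
Put $g=0$ on $(-\infty,0)$, and let $u=t\wedge\tau_K$. We apply It\^o's formula between claims, where $X>0$, and add the jumps:
\begin{align*}
g(X_u)=g(x)&+\int_0^u\mathcal L^{(\theta_s)}g(X_s)\,ds+\sigma\int_0^u\theta_sX_sg'(X_s)\,dB_s\\
&+\Big\{\sum_{t_i\le u}[g(X_{t_i})-g(X_{t_i-})]+\int_0^uM(g)(X_s)\,ds\Big\}.
\end{align*}
If an interval between claims starts with zero surplus, apply the formula from a slightly later time and pass to the limit. This is legitimate because $g\in C^1[0,K]$ and $\mathcal L^{(\theta)}g\le0$. The stochastic integral and the compensated sum in braces have bounded integrands, so they are martingales. Take expectations and let $t\to\infty$, using bounded convergence on the left and monotone convergence on the right. By Lemma~\ref{paths}, $g(X_{\tau_K})$ equals $g(K)$ on $A_K$ and $0$ elsewhere.
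\end{proof}

For a solution $g\in\mathcal C$ of \eqref{HJB}, let $\alpha_g^*(x)$, $x>0$, be any Borel choice of a maximizer. Such a choice exists, since one of $a$, $-b$ and the vertex $\alpha_g(x)$ is always a maximizer. Put $\alpha_g^*(0)=0$.

\begin{theorem}\label{verify}
Let $g\in\mathcal C$ be a positive nondecreasing solution of \eqref{HJB}. Then $g$ is bounded and $\delta(x)=g(x)/g(\infty)$ for all $x\ge0$. Every admissible policy with $\theta_t=\alpha_g^*(X_{t-})$ for $0<t\le\tau$ is optimal.
\end{theorem}
\begin{proof}
The integrand in \eqref{ito} is nonpositive, so $g(K)\delta^\pi(x)\le g(x)$ for all $\pi$ and all $K>x$. Taking $\theta\equiv0$ and $x$ so large that $\delta^0(x)>0$, we see that $g$ is bounded. Letting $K\to\infty$ then gives $\delta(x)\le g(x)/g(\infty)$. For a policy with $\theta_t=\alpha_g^*(X_{t-})$ the integral in \eqref{ito} vanishes, so $\delta^\pi(x)=g(x)/g(\infty)$ and the policy is optimal.

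It remains to prove $\delta(x)\ge g(x)/g(\infty)$ without assuming that such a policy exists. Fix $K>x$ and $\eta>0$. We keep the proportion constant until the integrand in \eqref{ito} falls to $-\eta$, and then update it. Precisely, let $s_0=0$. As long as $s_n<\tau_K$, use the proportion $u_n=\alpha_g^*(X_{s_n})$ on $(s_n,s_{n+1}]$, where
$$s_{n+1}=\tau_K\wedge\inf\{t\in(s_n,\tau_K):\mathcal L^{(u_n)}g(X_t)\le-\eta\}.$$
The function $\mathcal L^{(u_n)}g$ is continuous and zero at the point $X_{s_n}$; if $X_{s_n}=0$, this holds because $u_n=0$. Hence $s_{n+1}>s_n$. After the time $s=\sup_ns_n$ use $\theta=0$. This policy is admissible.

Suppose that $s_n<\tau_K$ for all $n$. Then $s\le\tau_K<\infty$, and $X_{s_n}\to X_{s-}>0$ by Lemma~\ref{paths}(i). For large $n$ we have
$$\mathcal L^{(u_n)}g(X_{s_n})=0,\qquad \mathcal L^{(u_n)}g(X_{s_{n+1}})\le-\eta .$$
This contradicts the uniform continuity of $(\theta,y)\mapsto\mathcal L^{(\theta)}g(y)$ on $\mathcal U\times[X_{s-}/2,K]$. So $s=\tau_K$, and the integrand in \eqref{ito} is at least $-\eta$ except at finitely many times. On $A_K$ the surplus restarts from $K$ under $\theta\equiv0$. By the strong Markov property of the claim process and Lemma~\ref{paths}(ii),
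$$\delta(x)\ge P(A_K)\,\delta^0(K)\ge\frac{\delta^0(K)}{g(K)}\Big(g(x)-\frac{\eta}{\lambda\bar F(K)}\Big).$$
Let $\eta\to0$ and then $K\to\infty$, and use Lemma~\ref{paths}(iii).
\end{proof}

\begin{remark}
For $\mu\ne r$, Theorems~\ref{exist} and~\ref{verify} give $\delta=V/V(\infty)$. They also show that $V=\delta/\delta(0)$ is the only nondecreasing solution of \eqref{HJB} in $\mathcal C$ with $V(0)=1$. In particular, it is the function considered in \cite{BHLT}.
\end{remark}

\begin{remark}
Theorem 4.1 of \cite{BHLT} presupposes that the surplus process under the feedback $\alpha_V^*$ exists. The formula for $\delta$ was proved above without this, but we record in what sense it is true. Let $\mu\neq r$ and $x>0$. If $f(0+)$ is finite, then $x=0$ may be included, since $\alpha_V^*$ is constant on an interval $(0,x_0)$.

If $\ell=\infty$ in Theorem~\ref{policy}, then $\alpha_V^*$ is locally Lipschitz on $(0,\infty)$, because $\phi_V$ is $C^1$. The feedback equation then has a strong solution between claims. By \eqref{X} it neither explodes nor reaches $0$ there, so the feedback policy is admissible.

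In general we use the Engelbert-Schmidt theorem \cite[Theorem 5.5.15]{KS}: an equation $dZ=\beta(Z)\,dt+\zeta(Z)\,dB$ with Borel coefficients has a weak solution up to its explosion time, for every initial law, if $\zeta$ never vanishes and $(1+|\beta|)/\zeta^2$ is locally integrable. It applies to $Z=\log X$ between claims, since $|\alpha_V^*|\ge\min\{a,b,|\phi_V|\}$ is locally bounded away from zero. Again \eqref{X} excludes explosion, and we restart at each claim. The resulting filtration may be larger than $\{\mathcal F_t\}$. Lemmas~\ref{paths} and~\ref{dynkin} remain valid for it, because $B$ and the claim process still have increments independent of the past. So this weak solution survives with probability $V(x)/V(\infty)=\delta(x)$. When $\alpha_V^*$ jumps between $a$ and $-b$, the diffusion coefficient changes sign as in Tanaka's equation, and we do not claim that a strong solution exists.
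\end{remark}

\section{An Example with Exponential Claims}
For $\mu=r$ the function $H$ vanishes on $(-\infty,0]$ and is no longer invertible. In this case the conclusion of Theorem~\ref{exist} can be false.

\begin{proposition}
Let $\mu=r$, $F(x)=1-e^{-x}$ and $\lambda>c+r$. Then no solution $V\in\mathcal C$ of \eqref{HJB} satisfies $V(0)=1$, $V'(0)=\lambda/c$ and \eqref{second}.
\end{proposition}
\begin{proof}
Suppose that $V$ is such a solution. Let $v=V'$ and $\kappa=\frac12\sigma^2\max\{a,b\}^2$. For $x>0$, equation \eqref{HJB} reads
$$I(x):=M(V)(x)-(c+rx)v(x)=\kappa x^2\max\{v'(x),0\}.$$
Since $f=\bar F$, formulas \eqref{M} and \eqref{Mprime} give $M(V)'=\lambda v-M(V)$. Hence
\begin{equation}\label{I}
I'=(\lambda-c-r-rx)v-I-(c+rx)v'.
\end{equation}
By \eqref{second}, $v'(0+)>0$. If $v'$ stayed positive, $V$ would be increasing and unbounded, contrary to Theorem~\ref{verify}. So $v'$ has a first zero $x_1>0$, and $v>0$ on $[0,x_1]$. The nonnegative $C^1$ function $I$ vanishes at $x_1$, so $I'(x_1)=0$, and \eqref{I} gives $\lambda-c-r-rx_1=0$. On $[x_1/2,x_1]$ the first term in \eqref{I} is therefore nonnegative, and $v'=I/(\kappa x^2)$. Thus $I'\ge-CI$ on this interval for some constant $C$. As $I(x_1/2)>0$, we get $I(x_1)>0$, a contradiction.
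\end{proof}

\section{Economic Meaning of the Estimate}
The function $-p=-\delta''/\delta'$ is the absolute risk aversion of an insurer whose utility is its survival probability. For $\mu\neq r$, the proof of Lemma~\ref{bounds} bounds it below by $-\lambda/c$, and above on compact subsets of $(0,\infty)$. The lower bound limits the insurer's taste for volatility, whatever the values of $a$ and $b$. The upper bound keeps the insurer in the stock market: where the constraints do not bind, the amount invested is $(\mu-r)/\sigma^2$ divided by the risk aversion. This is why the degeneracy of the HJB equation at zero investment is never reached.

\end{document}
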